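# Exchange inequalities for the greedy algorithm: a finite and sharp criterion for discrete convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Faigle, Kern and Peis showed that the greedy algorithm of their ranking model solves a pair of combinatorial linear programs for all non-negative weights exactly when an associated functional is concave. We replace concavity by finitely many exchange inequalities, each of which compares the greedy value with the value of at most $\kappa$ sets. One may take $\kappa=w+1$, where the width $w$ is smaller than the largest set size and is at most 1 in the models of Lovász and Frank. If the values are integers between $0$ and $V$, then $\kappa=\min\{w,V\}+1$ suffices, and a worst-case ratio above $1-1/(\kappa V)$ already forces optimality. In either case, only weights in $\{0,\dots,\kappa\}$ have to be tested. All three bounds are best possible. For an explicitly given priority list, the criterion can be checked in polynomial time if $\kappa$ is bounded, whereas the general recognition problem is coNP-complete.

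## 1 Introduction

The classical test for the polymatroid greedy algorithm is local: one checks an inequality for each pair of sets. Lovász [18] showed that these supermodular inequalities are equivalent to the concavity of the greedy value as a function of the weights. Faigle, Kern and Peis [8] extended the concavity criterion to arbitrary set families. By their main theorem [8, Theorem 5.1], primal optimality, dual optimality, feasibility of all marginal vectors and concavity of the greedy functional are one and the same property, called convexity. Each of these conditions refers to all weight vectors or to all rankings. The supermodularity condition in [8, Theorem 6.1] requires an additional order structure and is only sufficient.

Exact criteria are known for special families. Among them are the Monge sequences of Hoffman [12] and Rudolf [20] for transportation problems, and the submodularity conditions of Krüger [17] and Kashiwabara and Okamoto [16] for posets and convex geometries (see also Fujishige [10]). Faigle and Grabisch [6] treat union-closed systems and point out the lack of an analogue of Lovász's theorem for general ordered systems. Another line of work characterizes greedy matrices, rather than individual valuations (see [7,13,14,15]). Approximation guarantees under lattice assumptions are given by Peis, Verschae and Wierz [19].

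Our main result is a local criterion for the whole ranking model (Theorem 4.1). It needs no order structure, and ties may be broken arbitrarily. We show that any failure of the greedy algorithm is witnessed by a packing of at most $\kappa$ sets, with $\kappa$ as in the abstract. Thus $\kappa\le 2$ in the models of Lovász and Frank [9], and $\kappa\le V+1$ for integer values up to $V$, however large the sets are. For integer values we also obtain a gap: the algorithm is either exact or loses at least a fraction $1/(\kappa V)$ of the optimum on some input. A quantitative version bounds the worst-case ratio by the violation of the exchange inequalities (Theorem 4.2).

The closest general result we know is Batyrev's description of the convex functions on a quasi-projective fan by primitive collections ([2]; see Cox and von Renesse [5, Theorem 1.4]). If the sets are scanned in a fixed order, the greedy solutions define such a fan, and a criterion with the largest set size in place of $\kappa$ can be read off from that description. We do not claim this special case as new. The new features are the bounds in terms of $w$ and $V$, the gap, and the validity for arbitrary choice functions.

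For explicit priority lists, the criterion yields a recognition algorithm whose exponent is linear in $\kappa$. Section 5 shows that a sublinear exponent would contradict the Exponential Time Hypothesis. Section 6 shows that the bounds of the main theorem are attained, and gives necessary and sufficient conditions for the intersecting systems of [8].

## 2 The ranking model

### 2.1 Linear programs

Let $\mathcal F$ be a family of $m$ non-empty subsets of a finite set $N$, and let $v:\mathcal F\to\mathbb R_+$ be a *valuation*. We write
$$r=\max_{F\in\mathcal F}|F|,\qquad V=\max_{F\in\mathcal F}v(F),\qquad \mathcal F(X)=\{F\in\mathcal F\mid F\subseteq X\},$$
and exclude the trivial case $V=0$. The incidence vector of $F$ is $\mathbf 1^F$, and $x(F)=\langle \mathbf 1^F,x\rangle$. For weights $c\in\mathbb R^N_+$ we study the dual pair
$$\min\{\langle c,x\rangle\mid x\ge 0,\ x(F)\ge v(F)\ \forall F\in\mathcal F\},\tag{1}$$
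$$\max\Big\{\langle v,y\rangle\ \Big|\ y\ge0,\ \sum_{F\in\mathcal F}y_F\mathbf 1^F\le c\Big\}.\tag{2}$$
Their common optimal value is denoted by $v^*(c)$.

### 2.2 Choice functions and the greedy algorithm

A *choice function* assigns to each $X\subseteq N$ a set $\mu(X)\in\mathcal F(X)\cup\{\emptyset\}$, where $\mu(X)=\emptyset$ is allowed only if $v$ vanishes on $\mathcal F(X)$. It is a *ranking function*, as in [8], if every non-empty $\mu(X)$ has the largest value in $\mathcal F(X)$.

A *list* is a linear arrangement of $\mathcal F$. It defines the choice function that returns the first member of $\mathcal F(X)$. This is a ranking function if the list is *sorted* by non-increasing values.

**Greedy Algorithm.** Start with $X=N$, $y=0$ and residual weights $\gamma=c$. While $M=\mu(X)$ is non-empty, select any $p\in M$ of least residual weight, put $y_M=\gamma_p$, subtract $y_M\mathbf 1^M$ from $\gamma$, and delete $p$ from $X$.

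A run produces a *greedy solution* $y$ and the *ranking* $\pi=p_1\dots p_s$ of the selected elements. We put
$$X_i=N\setminus\{p_1,\dots,p_{i-1}\},\qquad M_i=\mu(X_i).$$
Then $M_{s+1}=\emptyset$, and $M_1,\dots,M_s$ are the *Monge sets* of $\pi$. The vector $y$ is feasible for (2), is integral if $c$ is, and uses up the weight of every $p_i$. Hence
$$\langle c,x\rangle=\sum_{i=1}^s y_{M_i}\,x(M_i)\qquad\text{for every $x$ that vanishes outside }\pi.\tag{3}$$

Since $p_i\in M_i\subseteq X_i$, the equations $x(M_i)=v(M_i)$ have exactly one solution that vanishes outside $\pi$. It is the *marginal vector* $h^\pi$. The structure $(\mathcal F,v,\mu)$ is *convex* if all marginal vectors are feasible for (1).

### 2.3 The greedy functional

For a list, every run returns the lexicographically largest feasible solution of (2). In general the result may depend on the run, so the uniqueness asserted in [8, Lemma 4.1] requires some consistency of $\mu$.

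**Example 2.1** Let $\mathcal F=\{\{p,q\},\{1,2\},\{2,3\},\{3,4\}\}$, $v\equiv1$ and $c\equiv 1$. Suppose $\mu(N)=\{p,q\}$, $\mu(N\setminus p)=\{1,2\}$ and $\mu(N\setminus q)=\{2,3\}$. Selecting $p$ first leads to the value 3, while selecting $q$ first leads to the value 2.

We therefore define the *greedy functional* $v_\mu(c)$, for $c\ge0$, as the least value $\langle v,y\rangle$ over all runs on $c$. It agrees with the functional of [8] whenever the latter is well defined. It is positively homogeneous and satisfies $0\le v_\mu\le v^*$. The *worst-case ratio* is
$$\rho=\inf\{v_\mu(c)/v^*(c)\mid c\ge 0,\ v^*(c)>0\}.$$
We say that $v_\mu$ *dominates* $v$ if $v_\mu(\mathbf 1^F)\ge v(F)$ for all $F\in\mathcal F$.

**Lemma 2.1** *If $\mu$ is a ranking function, then $v_\mu$ dominates $v$.*

*Proof* Consider a run on $\mathbf 1^F$. As long as $y=0$, only elements of weight 0 have been deleted, so $F\subseteq X$. If the run ends in this situation, then $v(F)=0$. Otherwise it puts $y_M=1$ for some $M$ with $v(M)\ge v(F)$. □

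## 3 Exchange inequalities and marginal vectors

Unless stated otherwise, $\mu$ is an arbitrary choice function.

### 3.1 Exchange inequalities and width

For $F\in\mathcal F$ and $\mathcal G\subseteq\mathcal F$, put
$$v(\mathcal G)=\sum_{G\in\mathcal G}v(G),\qquad c^{F,\mathcal G}=\sum_{G\in\mathcal G}\mathbf 1^G+\mathbf 1^{F\setminus\bigcup\mathcal G}.$$
Thus $c^{F,\mathcal G}$ is the least weight vector under which $F$ and the family $\mathcal G$ can each be packed. In particular, $v^*(c^{F,\mathcal G})\ge v(\mathcal G)$. We call
$$v_\mu(c^{F,\mathcal G})\ge v(\mathcal G)\tag{4}$$
an *exchange inequality of order* $|\mathcal G|$.

Let $\pi=p_1\dots p_s$ be a ranking. A *cover* of $M_i$ is a subfamily of $\{M_{i+1},\dots,M_s\}$ whose union contains $M_i\cap\{p_{i+1},\dots,p_s\}$. The *width* $w$ is the least number such that each Monge set of each ranking has a cover with at most $w$ members. The sets $M_j$ with $j>i$ and $p_j\in M_i$ always form a cover, so $w\le r-1$. We define
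$$\kappa=\begin{cases}\min\{w,V\}+1&\text{if $v$ is integral,}\\ w+1&\text{otherwise,}\end{cases}$$
and note that $\kappa\le r$.

**Example 3.1** Let $\mathcal F$ consist of all non-empty subsets of $N$, let $v$ be non-decreasing with $v(\emptyset)=0$, and let $\mu(X)=X$. The Monge sets are nested, so $w\le1$. The exchange inequalities of order 2 read
$$v(F\cup A\cup B)+v(A\cap B)\ge v(A)+v(B).$$
They hold precisely when $v$ is supermodular.

### 3.2 Corrected marginal vectors

A marginal vector may be infeasible. We repair it by a backward pass, in the spirit of the reverse-delete step of the primal-dual method (*cf.* [3,11]). Given $\pi$, let $x=x^\pi$ vanish outside $\pi$ and put, for $i=s,s-1,\dots,1$,
$$x_{p_i}=\max\Big\{0,\ \max\{v(A)-x(A\setminus p_i)\mid p_i\in A\in\mathcal F(X_i)\}\Big\}.$$
The right-hand side involves only components that are already defined. We call $A\in\mathcal F$ *tight* if $x(A)=v(A)$.

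**Lemma 3.1** *The vector $x=x^\pi$ is feasible for (1), and it is integral if $v$ is. If $x_{p_i}>0$, then $p_i$ lies in a tight set $A_i\in\mathcal F(X_i)$.*

*Proof* If $A\in\mathcal F$ contains no element of $\pi$, then $A\subseteq X_{s+1}$ and so $v(A)=0$. Otherwise, let $p_i$ be the first element of $\pi$ in $A$. Then $A\in\mathcal F(X_i)$, and the choice of $x_{p_i}$ gives $x(A)\ge v(A)$. Integrality is clear. For $A_i$, take a set attaining the inner maximum. □

The next lemma converts a surplus of $x^\pi$ on a Monge set into a loss of the greedy algorithm.

**Lemma 3.2** *Let $x=x^\pi$ and $M=M_i$, and let $\mathcal G\subseteq\mathcal F(X_i)$ consist of tight sets. Put $S=M\cap\bigcup\mathcal G$ and $c=c^{M,\mathcal G}$. Then*
$$v_\mu(c)\ \le\ v(M)+v^*(c-\mathbf 1^M)\ \le\ v(\mathcal G)-\big(x(S)-v(M)\big).$$

*Proof* The vector $c$ vanishes outside $X_i$. So there is a run on $c$ that selects $p_1,\dots,p_{i-1}$ and keeps $y=0$ while doing so. Because $c\ge\mathbf 1^M$, this run then assigns a value $y_M\ge1$. Lowering $y_M$ by 1 in its output gives a feasible solution of (2) for the weights $c-\mathbf 1^M$. This proves the first inequality.

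For the second, note that $c-\mathbf 1^M=\sum_{G\in\mathcal G}\mathbf 1^G-\mathbf 1^S$. Since $x$ is feasible and the members of $\mathcal G$ are tight,
$$v^*(c-\mathbf 1^M)\le\langle c-\mathbf 1^M,x\rangle=v(\mathcal G)-x(S).\qquad\square$$

**Proposition 3.1** *Suppose $h^\pi$ is infeasible. Then $\pi$ has a Monge set $M=M_i$ such that, for every cover $\mathcal C$ of $M$, some family $\mathcal G\subseteq\mathcal F(X_i)$ has the following properties:*

(i) *$|\mathcal G\setminus\mathcal C|\le1$, and every member of $\mathcal G$ meets $M$.*

(ii) *$|\mathcal G|\le v(M)+1$ if $v$ is integral.*

(iii) *$v_\mu(c)\le v(M)+v^*(c-\mathbf 1^M)<v(\mathcal G)$ for $c=c^{M,\mathcal G}$.*

*In particular, a smallest cover yields $|\mathcal G|\le\kappa$.*

*Proof* The vector $x=x^\pi$ is feasible and hence differs from $h^\pi$. So some Monge set is not tight. Let $M=M_i$ be the last one. Then the members of $\mathcal C$ are tight, and they belong to $\mathcal F(X_i)$.

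If $x_{p_i}>0$, add the set $A_i$ of Lemma 3.1 to $\mathcal C$. The union of the resulting family contains every $p\in M$ with $x_p>0$. As $x(M)>v(M)$, this family has an inclusion-minimal subfamily $\mathcal G$ with
$$x\Big(M\cap\bigcup\mathcal G\Big)>v(M).$$
Lemma 3.2 gives (iii).

By minimality, each $G\in\mathcal G$ contains an element $p\in M$ with $x_p>0$ that lies in no other member of $\mathcal G$. This gives (i). If $v$ is integral, these elements have $x_p\ge1$. Deleting one member of $\mathcal G$ then leaves a family $\mathcal G'$ with
$$|\mathcal G|-1\le x\Big(M\cap\bigcup\mathcal G'\Big)\le v(M),$$
which is (ii). □

## 4 Convexity

### 4.1 The finite criterion

**Theorem 4.1** *For every valuation $v\ge 0$ and every choice function $\mu$, statements (a)–(f) are equivalent:*

(a) *$(\mathcal F,v,\mu)$ is convex.*

(b) *$v_\mu=v^*$, i.e., every greedy solution for every $c\ge0$ is optimal for (2).*

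(c) *$v_\mu$ dominates $v$ and is concave on $\mathbb R^N_+$.*

(d) *$v_\mu$ dominates $v$, and $v_\mu(c+d)\ge v_\mu(c)+v_\mu(d)$ for all $c\in\mathbb Z_+^N$ and $d\in\{0,1\}^N$ with $c+d\in\{0,\dots,\kappa\}^N$.*

(e) *For every $c\in\{0,\dots,\kappa\}^N$ with at most $r^2$ non-zero components, no integral feasible solution of (2) has a value above $v_\mu(c)$.*

(f) *The exchange inequalities of order at most $\kappa$ hold.*

*If $v$ is integral, they are also equivalent to*

(g) $\rho>1-\dfrac1{\kappa V}$.

*When they hold, the marginal vector of every run is optimal for (1).*

For ranking functions, domination is automatic by Lemma 2.1. The equivalence of (a), (b) and (c), together with the last assertion, is then Theorem 5.1 of [8].

*Proof* Assume (a), and consider a run $(\pi,y)$ on $c$. By (3), $\langle c,h^\pi\rangle=\langle v,y\rangle$. Both vectors are feasible, so both are optimal. This proves (b) and the last assertion.

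The functional $v^*$ dominates $v$ and is a minimum of linear functions, so (b) implies (c). Clearly (b) also implies (e) and (g). A concave and positively homogeneous functional is superadditive, so (c) implies (d).

Assume (d), and let $|\mathcal G|\le\kappa$. All components of $c^{F,\mathcal G}$ are at most $\kappa$. Adding its $(0,1)$-summands one at a time, we obtain
$$v_\mu(c^{F,\mathcal G})\ge\sum_{G\in\mathcal G}v_\mu(\mathbf 1^G)+v_\mu(\mathbf 1^{F\setminus\bigcup\mathcal G})\ge v(\mathcal G).$$
So (d) implies (f).

It remains to show that (e), (f) and (g) fail when (a) fails. In that case Proposition 3.1 provides $M$ and $\mathcal G$ with $|\mathcal G|\le\kappa$ and $v_\mu(c)<v(\mathcal G)$ for $c=c^{M,\mathcal G}$. So (f) fails.

Every member of $\mathcal G$ meets $M$. Hence $c\in\{0,\dots,\kappa\}^N$ has at most $r+\kappa(r-1)\le r^2$ non-zero components. The incidence vector of $\mathcal G$ is an integral feasible solution of value $v(\mathcal G)$, so (e) fails.

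If $v$ is integral, then $v_\mu(c)$ and $v(\mathcal G)$ are integers, and $0<v(\mathcal G)\le\kappa V$. Therefore
$$v_\mu(c)\le v(\mathcal G)-1\le\Big(1-\frac1{\kappa V}\Big)v(\mathcal G)\le\Big(1-\frac1{\kappa V}\Big)v^*(c),$$
and (g) fails. □

### 4.2 Approximate convexity

Let $\mu$ now be a ranking function. We measure the failure of convexity in two ways. Let $\beta\ge1$ be the largest quotient $x^\pi(M)/v(M)$ over all rankings $\pi$ and their Monge sets $M$ with $v(M)>0$. Let $\eta\ge0$ be the least number with
$$v_\mu(c^{F,\mathcal G})\ge(1-\eta)\,v(\mathcal G)\qquad\text{for all $F$ and all $\mathcal G$ with }|\mathcal G|\le r.$$
The next theorem shows that the total loss is controlled by $\eta$ and $r$, however many steps the algorithm takes.

**Theorem 4.2** *For every ranking function,*
$$\frac1{1+r\eta}\ \le\ \frac1\beta\ \le\ \rho\ \le\ 1-\eta .$$
*If $v$ is integral, then also $\rho\le1-(1-1/\beta)/V$. In particular, if $v$ takes only the values 0 and 1, then $\rho=1/\beta$ is the reciprocal of an integer.*

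*Proof* The bound $\rho\le1-\eta$ follows from $v^*(c^{F,\mathcal G})\ge v(\mathcal G)$.

The bound $\rho\ge1/\beta$ is the usual primal-dual estimate (*cf.* [3]). If $v(M_i)=0$, then $v$ vanishes on $\mathcal F(X_i)$, and so $x^\pi$ vanishes on $X_i$. Thus $x^\pi(M)\le\beta v(M)$ holds for all Monge sets. By (3), every run satisfies $v^*(c)\le\langle c,x^\pi\rangle\le\beta\langle v,y\rangle$.

Now let $x=x^\pi$ and $M=M_i$ attain $\beta$. Let $\mathcal G$ consist of the tight sets $A_j$ with $p_j\in M$ and $x_{p_j}>0$. These indices satisfy $j\ge i$, so $\mathcal G\subseteq\mathcal F(X_i)$. Since $\mu$ is a ranking function, $0<v(\mathcal G)\le|\mathcal G|\,v(M)$. Lemma 3.2 yields
$$v_\mu(c^{M,\mathcal G})\le v(\mathcal G)-(\beta-1)v(M)\le\Big(1-\frac{\beta-1}{|\mathcal G|}\Big)v(\mathcal G).$$
From $|\mathcal G|\le r$ we get $\beta-1\le r\eta$. If $v$ is integral, then $|\mathcal G|\le x(M)\le\beta V$, and we get $\rho\le1-(\beta-1)/(\beta V)$. For $V=1$ this upper bound equals $1/\beta$, and $\beta=x(M)$ is an integer. □

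### 4.3 Upper bound constraints

Submodular constraints are left aside in [8]. Since Theorem 4.1 holds for all choice functions, it applies to upper bounds as well, provided the algorithm never stops early (*cf.* the dual greedy systems of [10]).

Assume that $\mu(X)\in\mathcal F(X)$ for every $X\neq\emptyset$, and let $f:\mathcal F\to\mathbb R$ be arbitrary. Marginal vectors of $f$ are defined as before. Let $f^\mu(c)$ be the largest value $\langle f,y\rangle$ over all runs on $c$.

**Corollary 4.1** *Under this assumption, all marginal vectors of $f$ lie in $Q=\{x\in\mathbb R^N\mid x(F)\le f(F)\ \forall F\in\mathcal F\}$ if and only if*
$$f^\mu\Big(\sum_{G\in\mathcal G}\mathbf 1^G\Big)\le \sum_{G\in\mathcal G}f(G)\qquad\text{whenever }|\mathcal G|\le w+1.\tag{5}$$
*In that case, the marginal vector of any run on $c\ge0$ maximizes $\langle c,x\rangle$ over $Q$.*

*Proof* Every ranking exhausts $N$. So every run satisfies $\sum_Fy_F\mathbf 1^F=c$, and its marginal vector $h$ satisfies $\langle c,h\rangle=\langle f,y\rangle$. If $h\in Q$, this identity gives both (5) and the optimality of $h$.

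Conversely, assume (5) and put $v(F)=K|F|-f(F)$, where $K$ is so large that $v>0$. Then $v_\mu(c)=Kc(N)-f^\mu(c)$, and (4) becomes
$$f^\mu(c^{F,\mathcal G})\le \sum_{G\in\mathcal G}f(G)+K\,\Big|F\setminus\bigcup\mathcal G\Big|.$$
For $|\mathcal G|\le w+1$ and $F\subseteq\bigcup\mathcal G$, this is (5). The finitely many inequalities with $F\not\subseteq\bigcup\mathcal G$ hold once $K$ is large enough. By Theorem 4.1, the marginal vectors $K\mathbf 1^N-h$ of $v$ are then feasible for (1), which implies $h\in Q$. □

## 5 Recognizing convexity

In this section, $\mathcal F$ is given explicitly, $v$ is rational, and $\mu$ comes from a list. We call the list convex if $(\mathcal F,v,\mu)$ is convex. The length of the input is denoted by $L$.

### 5.1 Testing and finding lists

The second part of the next theorem follows the elimination idea by which Alon, Cosares, Hochbaum and Shamir [1] construct Monge sequences.

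**Theorem 5.1**

(1) *Given a list and an integer $k\ge\kappa$, convexity can be decided with at most $m^{k+1}$ runs of the greedy algorithm.*

(2) *Let $k=r$, or $k=\min\{r,V+1\}$ if $v$ is integral. In time $m^{k}L^{O(1)}$ one can find a convex sorted list for $(\mathcal F,v)$ or decide that none exists.*

*Proof* Part (1) follows from Theorem 4.1(f).

For (2), call a pair $(F,\mathcal G)$ with $1\le|\mathcal G|\le k$ *critical* if
$$v(F)+v^*(c^{F,\mathcal G}-\mathbf 1^F)<v(\mathcal G).$$
This property does not depend on the list and can be tested by linear programming. Put $W=F\cup\bigcup\mathcal G$. We claim that a list is convex if and only if, for every critical pair, some member of $\mathcal F(W)$ precedes $F$.

If no such member precedes $F$, the greedy solution for $c^{F,\mathcal G}$ has $y_F\ge1$. Its value is then at most $v(F)+v^*(c^{F,\mathcal G}-\mathbf 1^F)<v(\mathcal G)$, so the list is not convex. Conversely, if the list is not convex, Proposition 3.1 gives a critical pair $(M_i,\mathcal G)$ with $W\subseteq X_i$, and $M_i$ is the first member of $\mathcal F(X_i)$. This proves the claim.

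Now build a list from the front. Among the remaining sets of largest value, append any $F$ such that, for each critical pair $(F,\mathcal G)$, some member of $\mathcal F(W)$ has already been placed. If the process finishes, the list is sorted and convex. If a convex sorted list exists, the process cannot get stuck, because the first remaining member of that list always qualifies. □

### 5.2 Lower bounds

Let $(U,E)$ be a simple graph with $n\ge2$ vertices and stability number $\alpha$, and let $t\ge2$ be an integer. Let $N$ consist of the vertices and the half-edges $(u,e)$ with $u\in e\in E$. We list the following sets in this order:

- the set $U$, with value $t$;
- the sets $B_e=\{(u,e),(u',e)\}$ for $e=\{u,u'\}\in E$, with value 2;
- the sets $G_u=\{u\}\cup\{(u,e)\mid e\ni u\}$ for $u\in U$, with value 1.

Each element lies in exactly one $G_u$ and in exactly one earlier set. So the constraint matrix is the incidence matrix of a bipartite graph, and is totally unimodular.

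**Lemma 5.1** *This sorted list has $\rho=\min\{1,t/\alpha\}$. It is convex if and only if $\alpha\le t$.*

*Proof* Let $S$ be a largest stable set and $\mathcal G=\{G_u\mid u\in S\}$. On $c^{U,\mathcal G}$, the algorithm puts $y_U=1$. This blocks all $G_u$, and each $B_e$ contains an element of weight 0. So the greedy value is $t$, whereas $v(\mathcal G)=\alpha$. Hence $\rho\le t/\alpha$.

Now let $x=x^\pi$ for some ranking $\pi$, and let $M=M_i$ be a Monge set that is not tight. By Lemma 3.1, each $p\in M$ with $x_p>0$ lies in a tight member of $\mathcal F(X_i)$. That member comes after $M$ in the list and is therefore some $G_u$. Since $x$ is integral, $x_p=1$ and $x$ vanishes on the rest of this $G_u$.

As $x(M)>0$, some later set meets $M$, so $M$ is none of the sets $G_u$. It is no $B_e$ either, since $x(B_e)\le2$ would make it tight. Thus $M=U$. The vertices with $x_u=1$ form a stable set, because $x(B_e)>0$ for each edge $e$. So $x(U)\le\alpha$, and $\beta\le\max\{1,\alpha/t\}$. Theorem 4.2 gives the formula for $\rho$, and Theorem 4.1 gives the last claim. □

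We use two known results on stable sets. Under the Exponential Time Hypothesis (ETH), the existence of a stable set of size $k$ cannot be decided in time $g(k)n^{o(k)}$ for any computable $g$ [4]. For every $\delta>0$, it is NP-hard to approximate $\alpha$ within a factor $n^{1-\delta}$ [21].

**Theorem 5.2** *The following statements hold even for sorted lists with at most three distinct integer values and a totally unimodular constraint matrix.*

(1) *Deciding convexity is coNP-complete.*

(2) *Under ETH, the problem of Theorem 5.1(1) cannot be solved in time $g(k)L^{o(k)}$ for any computable $g$.*

(3) *Let $0<\varepsilon<1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm distinguishes convex lists from lists with $\rho\le|N|^{\varepsilon-1/2}$.*

*Proof* A ranking with an infeasible marginal vector certifies non-convexity, so the problem is in coNP. The list of Lemma 5.1 is convex exactly when the graph has no stable set of size $k=t+1$, and it satisfies $\kappa\le V+1=k$. This proves (1) and (2).

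For (3), run the supposed algorithm for $t=2,\dots,n$, and let $t_0$ be the least value that it accepts. Then $t_0\le\max\{2,\alpha\}$. Since $|N|\le n^2$, also $t_0/\alpha>n^{2\varepsilon-1}$. So $t_0$ determines $\alpha$ within a factor $2n^{1-2\varepsilon}$. □

## 6 Examples

### 6.1 Extremal structures

The first example shows that the order $\kappa$ in (f), the threshold in (g) and the support size $r^2$ in (e) cannot be lowered in Theorem 4.1.

**Proposition 6.1** *For all integers $V\ge1$ and $2\le k\le V+1$, there is a sorted list with integral values, largest value $V$, $\kappa=r=k$ and $|N|=k^2$ such that*

(i) *$\rho=1-1/(kV)$;*

(ii) *the greedy solution is optimal whenever $c$ has a zero component;*

(iii) *all exchange inequalities of order less than $k$ hold.*

*Proof* Choose positive integers $d_1\le\dots\le d_k$ with sum $V+1$. Let $N$ be the disjoint union of $F=\{u_1,\dots,u_k\}$ and sets $H_1,\dots,H_k$ of size $k-1$. Put $G_i=H_i\cup\{u_i\}$, and take the list $F,G_1,\dots,G_k,H_1,\dots,H_k$ with
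$$v(F)=v(G_i)=V,\qquad v(H_i)=V-d_i\ge 0.$$

Given $c$, let $a_i$ be the least weight in $H_i$, let $b_i=c_{u_i}$, and let $t=\min_ib_i$. If $y_F=z\in[0,t]$ is fixed, (2) splits into $k$ independent problems, and the best value is
$$\varphi(z)=Vz+\sum_{i=1}^k\Big[(V-d_i)a_i+d_i\min\{a_i,b_i-z\}\Big].$$
The greedy value is $\varphi(t)$. Put $z_0=\max\{0,b_1-a_1,\dots,b_k-a_k\}$. To the left of $z_0$, at least one of the minima is constant, so $\varphi$ is non-decreasing. To the right of $z_0$, its slope is $-1$. As $t-z_0\le\min\{a_i,b_i\}$ for all $i$,
$$v^*(c)-v_\mu(c)=\max\{0,t-z_0\}\le\min_{p\in N}c_p.$$
This gives (ii). Packing the sets $G_i$ shows that $v^*(c)\ge kV\min_pc_p$, so $\rho\ge1-1/(kV)$. For $c=\mathbf 1^N$, the greedy value is $kV-1$ and the optimum is $kV$. This gives (i).

Let $F'\in\mathcal F$ and $|\mathcal G|<k$. If $c^{F',\mathcal G}$ has a zero component, (4) follows from (ii). Otherwise, at most $k$ sets of size at most $k$ cover all $k^2$ elements. They are then disjoint, so $c^{F',\mathcal G}=\mathbf 1^N$, and the greedy value is $kV-1\ge(k-1)V\ge v(\mathcal G)$. This gives (iii).

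Finally, $\kappa\le r=k$, and Theorem 4.1 excludes $\kappa<k$ in view of (i) and (iii). □

For prescribed bounds $w,V\ge1$ on the width and the values, the choice $k=\min\{w,V\}+1$ therefore attains the order and the threshold of Theorem 4.1.

The second example shows that the range $\{0,\dots,\kappa\}$ in (d) and (e) cannot be reduced, even if the greedy value is compared with the fractional optimum.

**Proposition 6.2** *For every $k\ge2$, there is a non-convex sorted list with $\kappa=k$ whose greedy solution is optimal for (2) whenever $c$ takes fewer than $k$ distinct positive values.*

*Proof* Let $F=\{u_1,\dots,u_k\}$, $H_i=\{q_1,\dots,q_i\}$ and $G_i=H_i\cup\{u_i\}$. Take the list $F,G_1,\dots,G_k,H_k,\dots,H_1$ with
$$v(H_i)=i,\qquad v(G_i)=2k,\qquad v(F)=\sum_{i=1}^k(2k-i)-1\ge2k.$$
For $c=\sum_i\mathbf 1^{G_i}$, the algorithm uses $F$ and each $H_i$ once. Its value is $2k^2-1<\sum_iv(G_i)$, so the list is not convex.

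Suppose the greedy solution is not optimal for some $c$. Let $y$ be the lexicographically largest optimal solution, and let $M$ be the first set on which the two solutions differ. Then $y_M$ is smaller than its greedy counterpart. So every element of $M$ whose weight is used up by $y$ lies in a later set of the support of $y$.

If $M\ne F$, the later sets meet $M$ in nested subsets. Among the later sets in the support, choose one with the largest intersection and move a small amount from it to $M$. If there is none, simply increase $y_M$. The result is feasible, optimal and lexicographically larger, a contradiction.

So $M=F$. Increase $y_F$ by a small $\varepsilon>0$, and move $\varepsilon$ from $G_i$ to $H_i$ for each $G_i$ in the support. The result is feasible and lexicographically larger, so its value must be smaller. By the choice of $v(F)$, all $G_i$ are then in the support, and the loss is exactly $\varepsilon$.

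If $c_{q_{i+1}}\ge c_{q_i}$ for some $i$, then $y_{G_i}>0$ shows that the weight of $q_{i+1}$ is not used up. We could then move $\varepsilon$ from $G_i$ to $H_{i+1}$ instead of $H_i$ and lose nothing. Hence $c_{q_1}>\dots>c_{q_k}\ge y_{G_k}>0$, and $c$ takes at least $k$ distinct positive values.

As a Monge set, $F$ has a cover with at most $k-1$ members. By nestedness, every other Monge set has a cover with at most one member. So $\kappa\le k$, and Theorem 4.1(e) forces equality. □

### 6.2 Intersecting systems

As in [8], let $\preceq$ be a partial order on $\mathcal F$, with smaller sets in the order being preferred. It is *consecutive* if $F\preceq G\preceq H$ implies $F\cap H\subseteq G$. Say that $F$ and $G$ *have a meet* if some $D\in\mathcal F(F\cup G)$ satisfies $D\preceq F$ and $D\preceq G$. We consider two properties:

(I) Any two intersecting members of $\mathcal F$ have a meet.

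(D) Any two members of $\mathcal F$ with a common lower bound have a meet.

The intersecting systems of [8, Theorem 6.1] satisfy (I). Frank's model [9] satisfies (D) as well (*cf.* [8, Example 6.5]). We require no joins, and we assume neither monotonicity nor supermodularity of $v$.

**Theorem 6.1** *Let $(\mathcal F,\preceq)$ be consecutive and satisfy (I). Let $\mu$ be a choice function such that every non-empty $\mu(X)$ is $\preceq$-minimal in $\mathcal F(X)$.*

(1) *$(\mathcal F,v,\mu)$ is convex if and only if $v_\mu(c)=v^*(c)$ for all $c\in\{0,1,2\}^N$.*

(2) *If (D) holds too, then $w\le1$. Convexity is then equivalent to the exchange inequalities of order at most 2.*

*Proof* Fix a ranking. If $j<l$ and $M_j,M_l$ have a meet $D$, then $D\in\mathcal F(X_j)$ and $D\preceq M_j$. By minimality $D=M_j$, and hence $M_j\preceq M_l$.

Given $i$, let $\mathcal L$ be the family of later Monge sets that intersect $M_i$, and let $\mathcal C$ consist of the minimal members of $\mathcal L$. By (I) and the first paragraph, $M_i$ is a lower bound of $\mathcal L$. If $p_j\in M_i$ with $j>i$, then $M_j\in\mathcal L$. So $M_i\preceq C\preceq M_j$ for some $C\in\mathcal C$, and consecutiveness gives $p_j\in C$. Thus $\mathcal C$ is a cover of $M_i$.

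Distinct members of $\mathcal C$ are incomparable Monge sets and therefore have no meet. By (I), they are disjoint. If the structure is not convex, Proposition 3.1 applied to such a cover gives a vector $c$ with components at most 2 and $v_\mu(c)<v^*(c)$. Together with Theorem 4.1, this proves (1).

Under (D), any two members of $\mathcal C$ would have a meet, since $M_i$ is a common lower bound. So $|\mathcal C|\le1$, and (2) follows from Theorem 4.1. □

*Remark* The lists of Lemma 5.1 satisfy the hypotheses of part (1) if we put $F\prec G$ whenever $F$ and $G$ intersect and $F$ comes first. So recognition remains coNP-complete under (I) alone. Under (I) and (D), at most $m^3$ runs of the greedy algorithm decide the convexity of a list.

*Remark* After reversing the order, the intersection systems of Faigle and Grabisch [6] satisfy (I) and (D). By [6, Theorem 3], their Choquet integral is the greedy functional of a list that extends the order. Deleting all sets with $\mu(F)\ne F$ changes neither $\mu$ nor $v_\mu$ nor $w$, and afterwards $v_\mu(\mathbf 1^F)=v(F)$ holds for all remaining $F$. Theorems 4.1 and 6.1 thus give a Lovász-type characterization for these systems: if $v\ge0$, the integral is superadditive on $\mathbb R^N_+$ exactly when the remaining sets satisfy the exchange inequalities of order at most 2.

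## References

1. Alon, N., Cosares, S., Hochbaum, D.S., Shamir, R.: An algorithm for the detection and construction of Monge sequences. Linear Algebra Appl. **114/115**, 669–680 (1989)
2. Batyrev, V.V.: On the classification of smooth projective toric varieties. Tôhoku Math. J. **43**, 569–585 (1991)
3. Bertsimas, D., Teo, C.-P.: From valid inequalities to heuristics: a unified view of primal-dual approximation algorithms in covering problems. Oper. Res. **46**, 503–514 (1998)
4. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. **72**, 1346–1367 (2006)
5. Cox, D.A., von Renesse, C.: Primitive collections and toric varieties. Tôhoku Math. J. **61**, 309–332 (2009)
6. Faigle, U., Grabisch, M.: A discrete Choquet integral for ordered systems. Fuzzy Sets Syst. **168**, 3–17 (2011). arXiv:1102.1340
7. Faigle, U., Hoffman, A.J., Kern, W.: A characterization of nonnegative box-greedy matrices. SIAM J. Discrete Math. **9**, 1–6 (1996)
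8. Faigle, U., Kern, W., Peis, B.: A ranking model for the greedy algorithm and discrete convexity. Math. Program. **132**, 393–407 (2012)
9. Frank, A.: Increasing the rooted-connectivity of a digraph by one. Math. Program. **84**, 565–576 (1999)
10. Fujishige, S.: Dual greedy polyhedra, choice functions, and abstract convex geometries. Discrete Optim. **1**, 41–49 (2004)
11. Goemans, M.X., Williamson, D.P.: A general approximation technique for constrained forest problems. SIAM J. Comput. **24**, 296–317 (1995)
12. Hoffman, A.J.: On simple linear programming problems. In: Convexity, Proc. Sympos. Pure Math., vol. 7, pp. 317–327. AMS, Providence (1963)
13. Hoffman, A.J.: On simple combinatorial optimization problems. Discrete Math. **106/107**, 285–289 (1992)
14. Hoffman, A.J., Kolen, A.W.J., Sakarovitch, M.: Totally-balanced and greedy matrices. SIAM J. Algebraic Discrete Methods **6**, 721–730 (1985)
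15. Hoffman, A.J., Tucker, A.C.: Greedy packing and series-parallel graphs. J. Combin. Theory Ser. A **47**, 6–15 (1988)
16. Kashiwabara, K., Okamoto, Y.: A greedy algorithm for convex geometries. Discrete Appl. Math. **131**, 449–465 (2003)
17. Krüger, U.: Structural aspects of ordered polymatroids. Discrete Appl. Math. **99**, 125–148 (2000)
18. Lovász, L.: Submodular functions and convexity. In: Bachem, A., et al. (eds.) Mathematical Programming: The State of the Art, pp. 235–257. Springer, Berlin (1983)
19. Peis, B., Verschae, J., Wierz, A.: The primal-dual greedy algorithm for weighted covering problems. arXiv:1704.08522 (2017)
20. Rudolf, R.: On Monge sequences in $d$-dimensional arrays. Linear Algebra Appl. **268**, 59–70 (1998)
21. Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory Comput. **3**, 103–128 (2007)
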